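\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}

\title{Sharp iteration bounds for projection methods with well-conditioned\\
scaling matrices on constrained strongly monotone equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much scaling matrices of condition number at most $K$ can help a hyperplane projection method. The equations are $G(x)=0$ on a closed convex set, where $G=\mu I+F$ and $F$ is continuous, monotone and $\nu$-H\"older with constant $H$. Directions and step sizes may be chosen with full knowledge of $G$. For $0<\nu<1$, the worst-case number of iterations needed to come within a small distance $\eps$ of the solution has order $(H/(\mu\sqrt K))^{1/\nu}\eps^{-(1-\nu)/\nu}$. For gradients it is smaller by a further factor of order $\sqrt K$. At both endpoints we obtain exact constants. For $\nu=1$, initial distance $D\ge2\eps$, relaxation parameter $\gamma$ and $H/\mu\to\infty$, the count is asymptotic to $\frac{2H}{\gamma\mu\sqrt K}\ln\frac D\eps$, and to $\frac{H}{\gamma\mu K}\ln\frac D\eps$ for gradients. For $\nu=0$, where no modulus of continuity is prescribed, the threshold of the accuracies that can be guaranteed is exactly $H/(2\mu\sqrt K)$. This threshold persists without constraints for deterministic methods when evaluations are counted. The upper bounds for $\nu>0$ count iterations only. The lower bounds for general $F$, with $K=1$, apply to both spectral conjugate gradient methods of Hamiss, Alshahrani and Syed.
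\end{abstract}

\noindent\textit{Keywords:} Monotone equations, convex constraints, projection method, scaling matrix, condition number, H\"older continuity, lower bounds.

\medskip
\noindent\textit{MSC 2020:} 65H10, 65K05, 90C30, 90C60

\section{Introduction}\label{sec:intro}

This paper concerns the constrained system
\begin{equation}\label{eq:problem}
 G(x)=0,\qquad x\in\Gamma,
\end{equation}
in which $G\colon\R^n\to\R^n$ is continuous and monotone and $\Gamma$ is closed and convex. We focus on regularized systems $G=\mu I+F$ with $\mu>0$ and $F$ monotone. Regularized logistic regression is a standard example.

Many derivative-free methods for~\eqref{eq:problem} follow Solodov and Svaiter~\cite{SS}. A line search along a descent direction gives a trial point. The value of $G$ at that point defines a hyperplane separating the iterate from the solution, and the iterate is projected towards the hyperplane and then onto $\Gamma$. The methods differ mainly in their directions.

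A common way to design a direction is to write it as $-QG(x)$ and to tune the matrix $Q$ for a small condition number. This was done for the Dai--Liao family in~\cite{BG} and for a Perry matrix in~\cite{Sabiu}. Other schemes impose safeguards on the direction~\cite{GM,KSB}. A bound on the condition number, an angle condition, and sufficient descent combined with a trust region bound all confine the direction to a fixed circular cone around $-G(x)$. Such confinement helps to prove convergence. We ask what it costs.

Three lines of work are closest to ours. First, Hamiss, Alshahrani and Syed~\cite{HAS} propose two spectral methods, \texttt{GMOPCGM} and \texttt{GCGPM}. They derive the former from an eigenvalue analysis aimed at the condition number, and state that it converges without Lipschitz continuity. They give no rate, and they suggest adaptive parameter selection as a further improvement. Second, there are complexity upper bounds. Kimiaei, Shabani and Breu\ss~\cite{KSB} prove them for projection methods under an angle condition and Lipschitz continuity. Outside the hyperplane framework, H\"older problems are treated in~\cite{Stonyakin,CKW}. Third, there are worst-case examples for gradient methods. Wolfe~\cite{Wolfe} and Asl and Overton~\cite{AO} show that line searches can stall at a kink, and de Klerk, Glineur and Taylor~\cite{KGT} find the exact effect of the \emph{worst} direction in a cone on smooth minimization.

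We study the \emph{best} directions in the cone. Our lower bounds therefore cover every rule for choosing the conjugate, spectral and line search parameters, as long as the condition number stays below $K$. We know of no earlier matching bounds in $K$ for this framework. Let $F$ be $\nu$-H\"older with constant $H$, let $D\ge 2\eps$ bound the initial distance to the solution, let $\eps$ be the target distance, and let $\gamma\in(0,2)$ be the relaxation parameter. We prove the following.
\begin{enumerate}[label=(\roman*),nosep]
\item For $0<\nu<1$, the optimal worst-case iteration count has order $(H/(\mu\sqrt K))^{1/\nu}\eps^{-(1-\nu)/\nu}$, up to an additive $\ln(D/\eps)$. For gradients, the main term is divided by $\sqrt K$ (Theorem~\ref{thm:holder}).
\item For $\nu=1$ and $H/\mu\to\infty$, the count is asymptotic to $\frac{2H}{\gamma\mu\sqrt K}\ln\frac D\eps$, and to $\frac H{\gamma\mu K}\ln\frac D\eps$ for gradients (Theorem~\ref{thm:lip}).
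\item For $\nu=0$, the count is finite if $\eps>H/(2\mu\sqrt K)$ and infinite if $\eps<H/(2\mu\sqrt K)$. The same threshold governs the evaluation count of deterministic methods, even when $\Gamma=\R^2$ (Theorem~\ref{thm:floor}).
\item For each $K$, a single continuous strongly monotone problem can make every run slower than a prescribed null sequence (Theorem~\ref{thm:slow}).
\end{enumerate}
The lower bounds on iterations use the constraint, and Remark~\ref{rem:free} shows that they must. The upper bounds in (i) and (ii) solve an auxiliary variational inequality at each step. They prove sharpness and are not meant as practical algorithms.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:methods} constructs optimal steps, and Section~\ref{sec:analysis} gives the hard problems and the main theorems. Sections~\ref{sec:cg} and~\ref{sec:logreg} apply the results to the methods of~\cite{HAS} and to logistic regression. Section~\ref{sec:conclusion} lists open questions.

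\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean, and $\Pi_S$ is the projection onto a closed convex set $S$. Superscripts index iterates and subscripts index coordinates. We write $e_i$ for the coordinate vectors and $J(w_1,w_2)=(-w_2,w_1)$. Fix $\mu,H,D>0$, $\nu\in[0,1]$ and $K\ge1$.

\begin{assumption}\label{A1}
The set $\Gamma$ contains a zero $x^*$ of $G$, and the starting point $x^0\in\Gamma$ satisfies $\norm{x^0-x^*}\le D$.
\end{assumption}

\begin{assumption}\label{A2}
$G=\mu I+F$, where $F$ is continuous and monotone on $\R^n$.
\end{assumption}

\begin{assumption}\label{A3}
$\norm{F(x)-F(y)}\le H\norm{x-y}^\nu$ for all $x\ne y$.
\end{assumption}

For $\nu=0$, Assumption~\ref{A3} says only that the range of $F$ has diameter at most $H$.

\begin{definition}\label{def:step}
Let $x\in\Gamma$ and $G(x)\ne0$. A \emph{$K$-trial point} at $x$ is a point $z=x-QG(x)$ such that $Q$ is symmetric positive definite with condition number at most $K$ and $\ip{G(z)}{x-z}>0$. We put
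\[
 d=x-z,\qquad \sigma=\norm d,\qquad
 \chi=\frac{\ip{G(z)}{d}}{\norm{G(z)}^2},\qquad
 \delta=\chi\norm{G(z)}\le\sigma .
\]
The corresponding \emph{$K$-step} with relaxation $\gamma$ is $x^+=\Pi_\Gamma(x-\gamma\chi G(z))$.
\end{definition}

The step size is absorbed in $Q$. Any line search that produces a separating hyperplane is thus allowed.

\begin{definition}\label{def:N}
Fix $\gamma\in(0,2)$. For a given problem, consider the least number of $K$-steps that lead from $x^0$ to within distance $\eps$ of $x^*$. Let $N(\eps)$ be the supremum of this number over all problems, in all dimensions, that satisfy Assumptions~\ref{A1}--\ref{A3}. Let $N^\nabla(\eps)$ be the supremum over those in which $F$ is a gradient.
\end{definition}

Define $\theta\in[0,\pi/2)$ by $\sin\theta=(K-1)/(K+1)$, and let $\Lambda=1/\cos\theta=(K+1)/(2\sqrt K)$. Then
\begin{equation}\label{eq:trig}
 \Lambda+\tan\theta=\tan\Bigl(\frac\pi4+\frac\theta2\Bigr)=\sqrt K,\qquad
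 \Lambda-\tan\theta=\frac1{\sqrt K},\qquad
 \frac{\sqrt K}2\le\Lambda\le\sqrt K .
\end{equation}
Let $C(x)$ be the closed convex cone of vectors making an angle at most $\theta$ with $G(x)$. Its polar cone $C(x)^\circ$ consists of $0$ and the vectors making an angle at least $\pi/2+\theta$ with $G(x)$. The next lemma is the Kantorovich inequality and its converse.

\begin{lemma}\label{lem:cone}
The vectors $QG(x)$, for $Q$ symmetric positive definite with condition number at most $K$, are exactly the nonzero vectors of $C(x)$.
\end{lemma}
\begin{proof}
Let $g=G(x)/\norm{G(x)}$, and scale $Q$ so that its spectrum lies in $[1,K]$. Since $(Q-I)(KI-Q)\succeq0$, we have $(K+1)\ip g{Qg}\ge\norm{Qg}^2+K\ge2\sqrt K\norm{Qg}$. Conversely, let $u$ be a unit vector at an angle $\alpha\in(0,\theta]$ from $g$. Then $\norm{u\cos\alpha-g}=\sin\alpha$, so some orthogonal reflection $R$ satisfies $(I+\sin\alpha\,R)g=u\cos\alpha$. This matrix has condition number at most $(1+\sin\alpha)/(1-\sin\alpha)\le K$.
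\end{proof}

In particular, directions with $\ip{G(x)}p\le-c_1\norm{G(x)}^2$ and $\norm p\le c_2\norm{G(x)}$ are covered by $K=4c_2^2/c_1^2$.

\begin{lemma}\label{lem:fejer}
Under Assumptions~\ref{A1} and~\ref{A2}, every $K$-step with $\gamma\in(0,2]$ satisfies $\ip{G(z)}{x-x^*}>0$, $\norm{x^+-x}\le\gamma\delta$, and
\begin{equation}\label{eq:fejer}
 \norm{x^+-x^*}^2\le\norm{x-x^*}^2-2\gamma\mu\chi\norm{z-x^*}^2-\gamma(2-\gamma)\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Strong monotonicity gives $\ip{G(z)}{x-x^*}\ge\chi\norm{G(z)}^2+\mu\norm{z-x^*}^2$. The other two claims follow because $\Pi_\Gamma$ is nonexpansive and fixes $x$ and $x^*$.
\end{proof}

\section{The proposed methods}\label{sec:methods}

We begin with the steps used for $\nu>0$. Proximal trial points appear in~\cite{SShybrid}. Here we restrict the proximal displacement to $C(x)$, and we increase the proximal parameter until $G(z)$ makes the angle $\pi/4-\theta/2$ with $d$.

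\begin{lemma}\label{lem:path}
Suppose Assumption~\ref{A2} holds, $G(x)\ne0$ and $T>0$. There is a $K$-trial point with $\delta\ge\sigma/\sqrt2$ for which either $\chi\ge T$ or
\begin{equation}\label{eq:balanced}
 \norm{G(z)}^2=\frac{K+1}K\,a^2,\qquad
 \chi=\frac K{K+1}\,\frac\sigma a,\qquad
 \norm\Delta^2\ge\Delta_1^2+(\Lambda a+\Delta_1\tan\theta)^2 .
\end{equation}
Here $a=\ip{G(z)}d/\sigma$, $\Delta=F(x)-F(z)$ and $\Delta_1=\ip\Delta d/\sigma\ge0$.
\end{lemma}
\begin{proof}
Write $C=C(x)$. For $c>0$, the map $d\mapsto d/c-G(x-d)$ is continuous and strongly monotone. Its variational inequality on $C$ therefore has a unique solution $d=d(c)$~\cite[Theorem~2.3.3]{FP}. Equivalently, with $z=x-d$,
\[
 G(z)=d/c+q,\qquad d/c=\Pi_C(G(z)),\qquad q\in C^\circ,\qquad q\perp d .
\]
We have $d\ne0$, since $G(x)\notin C^\circ$. Thus $z$ is a $K$-trial point and $a=\sigma/c$. With $b=\norm q$,
\[
 \chi=\frac{c\,a^2}{a^2+b^2},\qquad \delta=\frac{\sigma a}{\sqrt{a^2+b^2}} .
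\]
Monotonicity gives $a\le\norm{G(x)}$, that is, $\sigma\le c\norm{G(x)}$. Adding the variational inequalities for $c$ and $c'$ gives $\mu\norm{d(c)-d(c')}\le|1/c-1/c'|\,\norm{d(c')}$, so $d(\cdot)$ is continuous. As $c\to0$ we have $z\to x$, hence $d/c\to G(x)$ and $b/a\to0$.

If $b\le a/\sqrt K$ at $c=2T$, then $\chi\ge T$ and $\delta\ge\sigma/\sqrt2$. Otherwise some $c<2T$ has $b=a/\sqrt K$. This gives $\delta\ge\sigma/\sqrt2$ and the two equalities in~\eqref{eq:balanced}. Moreover $q\neq0$, and
\[
 \pi/2+\theta\le\angle(G(x),q)\le\angle(G(x),d)+\pi/2\le\pi/2+\theta ,
\]
so equality holds throughout. Since $\Delta=G(x)-G(z)-\mu d$, we get $\Delta_1=\norm{G(x)}\cos\theta-a-\mu\sigma$ and
\[
 -\ip\Delta q/b=\norm{G(x)}\sin\theta+b\ge(a+\Delta_1)\tan\theta+a/\sqrt K=\Lambda a+\Delta_1\tan\theta .
\]
The inequality in~\eqref{eq:balanced} follows because $q\perp d$.
\end{proof}

\begin{lemma}\label{lem:length}
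Suppose Assumptions~\ref{A2} and~\ref{A3} hold with $\nu>0$, and that~\eqref{eq:balanced} holds. Then $\sigma\ge(\Lambda a/H)^{1/\nu}$. If $F$ is a gradient, then also $\sigma\ge\nu\Lambda(\Lambda a/H)^{1/\nu}$, and $\sigma\ge(K+1)a/H$ when $\nu=1$.
\end{lemma}
\begin{proof}
The first bound follows from $H\sigma^\nu\ge\norm\Delta\ge\Lambda a$. Let $F=\nabla f$. We recall the standard cocoercivity argument. The convex function $\tilde f=f-\ip{F(x)}\cdot$ is minimized at $x$, so
\[
 \tilde f(x)\le\tilde f(z)-t\norm\Delta+Ht^{1+\nu}/(1+\nu)\qquad(t\ge0).
\]
Take $t=(\norm\Delta/H)^{1/\nu}$, and add the same inequality with $x$ and $z$ exchanged. This gives
\begin{equation}\label{eq:coco}
 \sigma\Delta_1\ge\frac{2\nu}{1+\nu}H^{-1/\nu}\norm\Delta^{1+1/\nu}>0 .
\end{equation}
By~\eqref{eq:balanced}, $\norm\Delta^2\ge\Lambda^2\Delta_1^2+2\Lambda a\Delta_1\tan\theta+\Lambda^2a^2$. Hence $\Delta_1\le\norm\Delta/\Lambda$, which gives the second bound. Also $\norm\Delta^2\ge2\Lambda a\Delta_1(\Lambda+\tan\theta)=(K+1)a\Delta_1$, which gives the third.
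\end{proof}

For $\nu=0$ we give a method that needs only values of $G$ and $O(n)$ storage. It improves the direction using rejected trial points, an idea that goes back to Wolfe~\cite{Wolfe}; see also Konnov~\cite{Konnov}. Its inner loop is a perceptron~\cite{Novikoff} projected onto $C(x)$. Put
\[
 \eps_K=\frac H{2\mu\sqrt K},\qquad M=H+2\mu D .
\]
Given $\eps_K<\eps<D$, we can choose $\bar\sigma\in(0,\eps)$ and $\beta>0$ so small that
\begin{equation}\label{eq:margin}
 H+2\mu\bar\sigma+2\beta<2\sqrt K\,\varrho,\qquad\text{where }
 \varrho=\mu\eps-(2\mu+M/\eps)\bar\sigma-\beta .
\end{equation}

\begin{algorithm}[ht]
\caption{Cone search projection method}\label{alg:cone}
\begin{algorithmic}[1]
\State Set $x\gets x^0$.
\State Set $w\gets G(x)$.\label{line:restart}
\For{$j=1,\dots,\lfloor4M^2/\beta^2\rfloor$}
 \State If $w=0$, \Return $x$. Otherwise set $z\gets x-\bar\sigma w/\norm w$.
 \State If $\ip{G(z)}w\ge\beta\norm w/2$, set $x\gets\Pi_\Gamma(x-\gamma\chi G(z))$ and go to line~\ref{line:restart}.
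 \State Set $w\gets\Pi_{C(x)}(w+G(z))$.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:perceptron}
Suppose Assumptions~\ref{A1}--\ref{A3} hold with $\nu=0$, and let $\eps_K<\eps<D$ and $\gamma\in(0,2)$. Algorithm~\ref{alg:cone} makes only $K$-steps, at most $4M^2D^2/(\gamma(2-\gamma)\bar\sigma^2\beta^2)$ of them, and returns a point within distance $\eps$ of $x^*$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:cone} and~\ref{lem:fejer}, each accepted step is a $K$-step and $r=\norm{x-x^*}\le D$ throughout. Hence $\norm G\le M$ on the closed ball $B(x,\bar\sigma)$. Accepted steps have $\delta\ge\bar\sigma\beta/(2M)$, so~\eqref{eq:fejer} bounds their number. It remains to show that the algorithm does not return while $r\ge\eps$.

For $z\in B(x,\bar\sigma)$ we have $\ip{G(z)}{x-x^*}\ge\mu(r-\bar\sigma)^2-M\bar\sigma\ge r(\varrho+\beta)$. So the compact convex set
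\[
 S=\operatorname{conv}G(B(x,\bar\sigma))+B(0,\beta)
\]
is at distance at least $\varrho$ from the origin. By~\eqref{eq:margin}, its diameter is less than $2\sqrt K\varrho$.

Suppose $v\in S\cap C(x)^\circ$. The segment $[G(x),v]\subset S$ then subtends an angle $\alpha\ge\pi/2+\theta$ at the origin. The foot of the perpendicular from the origin lies on the segment and splits $\alpha$ into $\alpha_1+\alpha_2$. The length of the segment is therefore at least $\varrho(\tan\alpha_1+\tan\alpha_2)\ge2\varrho\tan(\alpha/2)\ge2\sqrt K\varrho$, a contradiction.

Separating $S$ from $C(x)^\circ$ gives a unit vector $u\in C(x)$ with $\ip{G(z)}u\ge\beta$ on $B(x,\bar\sigma)$. Let $w^j$ be the value of $w$ after $j-1$ rejections. Projection onto $C(x)$ does not decrease the inner product with $u$, so $\ip{w^j}u\ge j\beta$. In particular $w^j\ne0$. A rejection gives $\norm{w^{j+1}}^2\le\norm{w^j}^2+\beta\norm{w^j}+M^2$, and by induction $\norm{w^j}\le j\beta/2+M\sqrt j$. Hence $j\le4M^2/\beta^2$, and the loop cannot end without an acceptance.
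\end{proof}

\section{Complexity analysis}\label{sec:analysis}

We first construct the hard problem for general monotone mappings. A pure rotation suffices when $\nu=1$. For $\nu<1$ the rotation has to be cut off without losing monotonicity, and a radial term makes this possible. For $w\in\R^2$ and $t=\norm w$, define
\[
 V(w)=\varphi(t)\,w/t+\psi(t)Jw,\qquad
 \varphi(t)=2\,\Pi_{[0,2]}(t-1),\qquad \psi(t)=\Pi_{[0,1]}(3-t),
\]
with $V(0)=0$. Thus $V=J$ on the unit disc.

\begin{lemma}\label{lem:V}
$V$ is monotone, and $\norm{V(w)-V(w')}\le10\norm{w-w'}^\nu$ for every $\nu\in[0,1]$.
\end{lemma}
\begin{proof}
The map is continuous, and it is smooth off the circles $t=1,2,3$. In the polar frame its Jacobian is
\[
 \begin{pmatrix}\varphi'&-\psi\\ \psi+t\psi'&\varphi/t\end{pmatrix}.
\]
The symmetric part has a nonnegative diagonal, and it is diagonal unless $2<t<3$. There its determinant is $(16(t-1)-t^3)/(4t)$. The numerator is concave and is positive at $t=2$ and $t=3$. Integration along segments proves monotonicity. The squared Frobenius norm of the Jacobian is at most $4+1+9+16/9<16$, and $\norm V^2\le16+4$. So $\norm{V(w)-V(w')}\le\min\{4\norm{w-w'},10\}$.
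\end{proof}

Multiplying $G$ by a positive constant does not change the $K$-steps, so we take $\mu=1$ in this example. For $x\in\R^3$ write $x'=(x_1,x_2)$. Given $L,h>0$ and $2\Lambda/L\le\eta\le1/8$, set
\begin{equation}\label{eq:vortex}
 G(x)=x+\bigl(LhV(x'/h),\,0\bigr),\qquad
 \Gamma=\{x:0\le9\Lambda x_2\le\ip xf\},
\end{equation}
where $f=(\sqrt{1-\eta^2},0,-\eta)$. By Lemma~\ref{lem:V}, the H\"older constant of $F$ is at most $10Lh^{1-\nu}$. We also allow $h=\infty$, meaning $F(x)=(LJx',0)$. The solution is $x^*=0$. The set $\Gamma$ is a wedge with nonempty interior, whose opening depends only on $K$. Its edge is spanned by $e=(\eta,0,\sqrt{1-\eta^2})$.

\begin{lemma}\label{lem:vortex}
In problem~\eqref{eq:vortex}, let $x=re$ with $0<5\eta r\le h$. Every $K$-step with $\gamma\in(0,2]$ has $z\notin\Gamma$, $\delta\le2\eta r$ and $x^+=r^+e$, where
\[
 (1-4\eta)r\le r^+=r-\gamma\chi\ip{G(z)}e<r .
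\]
\end{lemma}
\begin{proof}
We have $G(x)=x+L\eta r\,e_2$ and $\norm{G(x)}\ge L\eta r$. Since $d\in C(x)$, it follows that $r\sigma+L\eta rd_2\ge L\eta r\sigma/\Lambda$. Hence
\begin{equation}\label{eq:d2}
 d_2\ge\Bigl(\frac1\Lambda-\frac1{L\eta}\Bigr)\sigma\ge\frac\sigma{2\Lambda},
 \qquad \sigma\le L\eta d_2 .
\end{equation}
Thus $z_2=-d_2<0$ and $z\notin\Gamma$. Put $t=\norm{z'}/h$. Using $\ip zd\le r\sigma$, $Jz'=(d_2,z_1)$ and $x'=(\eta r,0)$, we obtain
\begin{equation}\label{eq:cut}
 0<\ip{G(z)}d\le r\sigma+L\eta rd_2-Lh\varphi(t)(\norm{z'}-\eta r),
\end{equation}
where the last term is absent if $h=\infty$. The first two terms on the right sum to at most $2L\eta rd_2$.

If $\varphi(t)>0$, then $\norm{z'}>h\ge5\eta r$, and~\eqref{eq:cut} gives $\frac45h\varphi(t)\norm{z'}<\frac25hd_2$. Since $d_2\le\norm{z'}$, this implies $\varphi(t)<1/2$, so $\psi(t)=1$. It also implies $h\varphi(t)<d_2/2$. In all cases, therefore,
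\[
 F(z)=(LJz'+E,\,0),\qquad E\text{ parallel to }z',\qquad \norm E\le Ld_2/2 .
\]
Consequently $\norm{G(z)}\ge L\norm{z'}\ge Ld_2$, and~\eqref{eq:cut} yields $\delta\le2\eta r$.

Next, $G(z)=x-d+F(z)$, $x\perp f$ and $z_1\ge-\sigma\ge-2\Lambda d_2$. As $L\ge16$,
\begin{align*}
 \ip{G(z)}f&\ge-\sigma+\sqrt{1-\eta^2}\,Ld_2/2\ge Ld_2/3,\\
 \ip{G(z)}{e_2}&\ge-d_2-2\Lambda Ld_2-Ld_2/2\ge-3\Lambda Ld_2 .
\end{align*}
So $\ip{G(z)}y\ge0$ for every $y\in\Gamma$ orthogonal to $e$. The projection of $x-\gamma\chi G(z)$ onto $\Gamma$ is therefore its projection onto the edge. The bounds on $r^+$ follow from Lemma~\ref{lem:fejer}.
\end{proof}

The hard problems for gradients are planar. They are smoothed and regularized versions of the kink studied in~\cite{AO}.

\begin{lemma}\label{lem:planar}
Let $G(x)=(\mu x_1,g(x_2))$ with $g$ continuous and increasing. Suppose that $G(x)\ne0$, and that $g(x_2)\ge\mu\sqrt K|x_1|$ and $g(y)\le-\mu\sqrt K|x_1|$ for some $y$. Then every $K$-trial point satisfies
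\begin{equation}\label{eq:planar}
 |d_1|\le\sqrt Kd_2,\qquad
 \ip{G(z)}d\le d_2\bigl(\mu\sqrt K|x_1|+g(z_2)\bigr),\qquad y<z_2<x_2 .
\end{equation}
Every $K$-step with $\gamma\le2$ has $\norm{x^+-x}\le2\sqrt{K+1}\,(x_2-y)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:trig}, $G(x)$ is within an angle $\pi/4-\theta/2$ of $e_2$. Hence $d$ is within $\pi/4+\theta/2=\arctan\sqrt K$ of $e_2$, which is the first inequality and shows $d_2>0$. The second follows from $\mu z_1d_1\le\mu x_1d_1$. Its left side is positive, so $g(z_2)>g(y)$. Finally, $\norm{x^+-x}\le2\sigma\le2\sqrt{K+1}\,d_2$.
\end{proof}

For $t_0,h>0$ and $B=\mu\sqrt Kt_0$, consider in particular
\begin{equation}\label{eq:segment}
 F(x)=\bigl(0,\ \Pi_{[-B,B]}(Bx_2/h)\bigr),\qquad x^0=(t_0,h),\qquad \Gamma=[0,x^0].
\end{equation}
Here $F$ is a monotone gradient with H\"older constant at most $2B(2h)^{-\nu}$, and $x^*=0$. Lemma~\ref{lem:planar} applies at every nonzero $x\in\Gamma$ with $y=-x_2$. Each step thus has length at most $4\sqrt{K+1}\,x_2$.

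We can now match the upper and lower bounds.

\begin{theorem}\label{thm:holder}
Let $0<\nu<1$, $D\ge2\eps$ and $\T=(H/(\mu\sqrt K))^{1/\nu}\eps^{-(1-\nu)/\nu}$. There is a constant $C$, depending only on $\nu$ and $\gamma$, such that
\begin{align*}
 200^{-1/\nu}\,\T&\le N(\eps)\le C\Bigl(\T+\ln\frac D\eps\Bigr),\\
 \frac{3^{-1/\nu}}6\,\frac{\T}{\sqrt K}&\le N^\nabla(\eps)\le C\Bigl(\frac{\T}{\sqrt K}+\ln\frac D\eps\Bigr).
\end{align*}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Both $N(\eps)$ and $N^\nabla(\eps)$ are at least $1$. For $N(\eps)$, normalize $\mu=1$ and use~\eqref{eq:vortex} with
\[
 h=(200\Lambda\eps/H)^{1/\nu},\qquad \eta=h/(10\eps),\qquad L=2\Lambda/\eta,\qquad x^0=2\eps e .
\]
Then $10Lh^{1-\nu}=H$ and $5\eta\norm{x^0}=h$. If $\eta\le1/8$, Lemma~\ref{lem:vortex} gives $\norm{x^k}\ge2\eps(1-4\eta k)$, so $N(\eps)\ge1/(8\eta)$. If $\eta>1/8$, this bound is trivial. Since $\Lambda\le\sqrt K$, we have $1/(8\eta)\ge200^{-1/\nu}\T$.

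For $N^\nabla(\eps)$, use~\eqref{eq:segment} with $t_0=3\eps/2$ and $2h=3^{1/\nu}\eps/\T$, so that $2B(2h)^{-\nu}=H$. If $h>\eps$, the claimed bound is less than $1$. Otherwise $\norm{x^0}\le D$. The iterates must travel at least $\eps/2$, in steps of length at most $4\sqrt{2K}\,h\le3\cdot3^{1/\nu}\sqrt K\eps/\T$.

\emph{Upper bounds.} Let $r=\norm{x-x^*}$ and $r^+=\norm{x^+-x^*}$. Take the step of Lemma~\ref{lem:path} with $T=1/\mu$. Since $\delta^2\ge\sigma^2/2$ and $r\le\sigma+\norm{z-x^*}$, inequality~\eqref{eq:fejer} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:contract}
 (r^+)^2\le r^2\Bigl[1-\Bigl(\frac1{2\gamma\mu\chi}+\frac2{\gamma(2-\gamma)}\Bigr)^{-1}\Bigr].
\end{equation}
If $\chi\ge1/\mu$, this reduces $r$ by a fixed fraction. If $\sigma\ge r/2$, so does~\eqref{eq:fejer}. In the remaining case~\eqref{eq:balanced} holds and $\norm{z-x^*}\ge r/2$. Then $\sqrt2a\ge\norm{G(z)}\ge\mu r/2$, so $a\ge\mu r/3$. With $\ell(r)=(\mu\sqrt Kr/H)^{1/\nu}$, Lemma~\ref{lem:length} gives
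\[
 \chi\ge\frac\sigma{2a}\ge\frac12a^{1/\nu-1}\Bigl(\frac\Lambda H\Bigr)^{1/\nu}\ge\frac3{2\mu r}\,6^{-1/\nu}\ell(r).
\]
By~\eqref{eq:fejer}, $r^2-(r^+)^2\ge\gamma\mu\chi r^2/2$. In every case, therefore, $r-r^+\ge c\min\{r,\ell(r)\}$ with $c=c(\nu,\gamma)>0$.

The number of iterates with $2^j\eps<r\le2^{j+1}\eps$ is thus at most $1+c^{-1}\max\{1,2^{-j(1-\nu)/\nu}\T\}$. Summing over $0\le j<\log_2(D/\eps)$ proves the bound on $N(\eps)$. For gradients, Lemma~\ref{lem:length} improves the bound on $\chi$ by the factor $\nu\Lambda\ge\nu\sqrt K/2$, which proves the bound on $N^\nabla(\eps)$.
\end{proof}

\begin{theorem}\label{thm:lip}
Let $\nu=1$, and fix $K$ and $\gamma$. As $H/\mu\to\infty$, uniformly for $D\ge2\eps$,
\[
 N(\eps)=(1+o(1))\frac{2H}{\gamma\mu\sqrt K}\ln\frac D\eps,\qquad
 N^\nabla(\eps)=(1+o(1))\frac H{\gamma\mu K}\ln\frac D\eps .
\]
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Use Lemma~\ref{lem:path} with $T=K/H$. By~\eqref{eq:balanced} and Lemma~\ref{lem:length}, every step has $\chi\ge\chi_0$. Here $\chi_0=\sqrt K/(2H)$ in general and $\chi_0=K/H$ for gradients. By~\eqref{eq:contract}, it suffices to take
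\[
 \Bigl\lceil\Bigl(\frac1{\gamma\mu\chi_0}+\frac4{\gamma(2-\gamma)}\Bigr)\ln\frac D\eps\Bigr\rceil
 \quad\text{steps.}
\]

\emph{Lower bound for $N$.} Normalize $\mu=1$ and use~\eqref{eq:vortex} with $L=H$, $h=\infty$, $\eta=L^{-2/3}$ and $x^0=De$. The requirement $2\Lambda/L\le\eta\le1/8$ holds for large $L$. Define $\theta'$ by $\cos\theta'=1/\Lambda-1/(L\eta)$, so that $\theta'\to\theta$. By~\eqref{eq:d2}, $\eta r=z_1+d_1\le z_1+d_2\tan\theta'$. Bounding a quadratic form by its largest eigenvalue gives
\[
 \eta rd_2\le z_1d_2+d_2^2\tan\theta'\le\tfrac12(\sec\theta'+\tan\theta')\norm{z'}^2 .
\]
By~\eqref{eq:d2} and~\eqref{eq:cut}, $\ip{G(z)}d\le(1+2\Lambda/(L\eta))L\eta rd_2$. Since $\norm{G(z)}\ge L\norm{z'}$, we get $\chi\le(1+o(1))\sqrt K/(2L)$. Also $\ip{G(z)}e\le r+\sigma+L\eta d_2\le r+2L\eta d_2$ and $\chi Ld_2\le\delta\le2\eta r$. Hence
\[
 r-r^+\le\gamma r(\chi+4\eta^2)\le(1+o(1))\frac{\gamma\sqrt K}{2L}\,r ,
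\]
uniformly over all steps. This proves the bound.

\emph{Lower bound for $N^\nabla$.} Let $L=H+\mu$, $G(x)=(\mu x_1,Lx_2)$ and $\Gamma=\{x:Lx_2=\mu\sqrt Kx_1\ge0\}$. Take $\norm{x^0}=D$ and put $\kappa=K\mu/L$, which tends to $0$. Lemma~\ref{lem:planar} with $y=-x_2$ gives
\[
 |z_2|<x_2,\qquad |z_1-x_1|\le2\kappa x_1,\qquad
 \ip{G(z)}d\le L(x_2^2-z_2^2)\le\kappa\mu x_1^2 .
\]
Thus $\chi\le\kappa/(\mu(1-2\kappa)^2)$ and $\ip{G(z)}x\le(1+3\kappa)\mu\norm x^2$. Projecting onto the ray $\Gamma$ yields
\[
 \norm{x^+}\ge\Bigl(1-\gamma\kappa\,\frac{1+3\kappa}{(1-2\kappa)^2}\Bigr)\norm x ,
\]
which proves the bound.
\end{proof}

We turn to the case without a modulus of continuity.

\begin{theorem}\label{thm:floor}
Let $\nu=0$, $0<\eps<D$ and $\eps_K=H/(2\mu\sqrt K)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\eps>\eps_K$, then $N(\eps)<\infty$. Algorithm~\ref{alg:cone} reaches accuracy $\eps$ with a number of evaluations that depends only on $\mu,H,D,K,\gamma$ and $\eps$.
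\item If $\eps<\eps_K$, then $N^\nabla(\eps)=N(\eps)=\infty$, even when only $\Gamma=\R^2_+$ is allowed.
\item Let $\eps<\eps_K$ and $m\ge1$. Consider a deterministic method that learns about $G$ only through evaluations, at points of its choice. Suppose it moves only by $K$-steps, evaluating $G$ at $x$ and $z$ in each. Then there is a gradient problem with $\Gamma=\R^2$, satisfying Assumptions~\ref{A1}--\ref{A3}, on which $m$ evaluations produce no iterate within distance $\eps$ of $x^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:perceptron}. For (b) and (c), choose $t_0\in(\eps,\min\{\eps_K,D\})$. Then choose $s\in(0,t_0/2)$ with
\[
 t_0-s>\eps,\qquad t_0+s\le D,\qquad \mu\sqrt K(t_0+s)+\mu s\le H/2 .
\]
For $h>0$ and $\xi\ge0$ with $\xi+h\le s$, let
\[
 G(x)=\mu x+\tfrac H2\,\Pi_{[-1,1]}\bigl((x_2-\xi)/h\bigr)\,e_2 .
\]
Assumptions~\ref{A2} and~\ref{A3} hold, $x_1^*=0$ and $0\le x_2^*\le\xi$. Every point of the disc $U=B((t_0,0),s)$ is at a distance from $x^*$ that is greater than $\eps$.

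Let $x\in U$ lie outside the strip $|x_2-\xi|<h$. If $x$ is above the strip, Lemma~\ref{lem:planar} applies with $y=\xi-h$. If it is below, the lemma applies after reflecting the second coordinate. In both cases
\[
 \norm{x^+-x}\le4\sqrt{K+1}\,|x_2-\xi| .
\]
So the distance to $(t_0,\xi)$ grows by a factor of at most $R=1+4\sqrt{K+1}$ per step. Suppose that
\begin{equation}\label{eq:trap}
 R^m\norm{x^0-(t_0,\xi)}+\xi\le s .
\end{equation}
By induction, $x^0,\dots,x^m$ lie in $U$, provided that no step starts from a point of $U$ in the strip.

For (b), take $\xi=0$ and $x^0=(t_0,2h)$, with $h$ small enough for~\eqref{eq:trap}. Let $\Gamma$ be the quadrant generated by $x^0$ and $Jx^0$. Points of $\Gamma\cap U$ satisfy $x_2\ge2hx_1/t_0\ge h$, so they avoid the strip. A rotation maps $\Gamma$ onto $\R^2_+$, and $m$ is arbitrary.

For (c), take $x^0=(t_0,0)$ and argue as with a resisting oracle~\cite{NY}. Outside the strip, the value at a point $w$ is $\mu w\pm\frac H2e_2$. Over all sequences of signs, the first $m$ queries of the method form a finite set. Choose $\xi>0$ small enough for~\eqref{eq:trap} and different from the second coordinates of all these points. Then choose $h\le\xi$ so small that the strip misses them all. On the resulting problem, the first $m$ queries avoid the strip. They include every point from which a step is made. Finally, $\norm{x^0-x^*}\le t_0+\xi\le D$.
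\end{proof}

The hard problems in Theorems~\ref{thm:holder} and~\ref{thm:floor} depend on the accuracy or on the budget. Without Assumption~\ref{A3}, one problem serves for all iterations.

\begin{theorem}\label{thm:slow}
Let $K\ge1$, and let $\eps_0>\eps_1>\cdots$ tend to $0$. There is a planar problem satisfying Assumptions~\ref{A1} and~\ref{A2}, with $\mu=1$ and $D=\eps_0$, on which every sequence of $K$-steps has $\norm{x^k-x^*}\ge\eps_k$ for all $k$.
\end{theorem}
\begin{proof}
Put $b=2\Lambda$. Let $\omega$ be an increasing homeomorphism of $[0,\infty)$ with
\[
 \omega(\eps_j)=2^{-j}\min_{i\le j+1}(\eps_i-\eps_{i+1})\qquad(j\ge0).
\]
Define the odd increasing function $\phi$ by $\phi^{-1}(2b^2r)=\omega(r)/(2b)$ for $r\ge0$. Set
\begin{equation}\label{eq:slow}
 G(x)=x+bJx+\phi(x_2)e_2,\qquad \Gamma=\R_+\times\{0\},\qquad x^0=(\eps_0,0).
\end{equation}
Then $x^*=0$. At $x=(r,0)$ we have $G(x)=r(1,b)$. So $d\in C(x)$ implies $d_1+bd_2\ge2\sigma$, and hence $\sigma\le bd_2$. Therefore
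\[
 0<\ip{G(z)}d=\ip{G(x)}d-\sigma^2-\phi(d_2)d_2\le\bigl(2b^2r-\phi(d_2)\bigr)d_2 .
\]
It follows that $2\sigma\le\omega(r)$, and by Lemma~\ref{lem:fejer}, $r-\omega(r)\le\norm{x^+}<r$.

In particular $\norm{x^1}\ge\eps_1$. Suppose $\norm{x^k}\ge\eps_k$ with $k\ge1$. Then $\norm{x^k}\in[\eps_{j+1},\eps_j]$ for some $j\le k-1$, and
\[
 \norm{x^{k+1}}\ge\eps_{j+1}-\omega(\eps_j)\ge\eps_{j+2}\ge\eps_{k+1}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:gamma}
The proofs allow the relaxation to vary. The lower bounds in Theorems~\ref{thm:holder}, \ref{thm:floor} and~\ref{thm:slow} hold for arbitrary $\gamma_k\in(0,2]$. Those in Theorem~\ref{thm:lip} hold for $\gamma_k\in(0,\gamma]$.
\end{remark}

\begin{remark}\label{rem:free}
The constraint is needed when only iterations are counted. Let $\Gamma=\R^n$, $\gamma=1$ and $K>1$, and let $z_c$ solve $z_c=x-cG(z_c)$. As $c$ runs over $(0,\infty)$, $\norm{G(z_c)}$ passes continuously from $\norm{G(x)}$ to $0$. Choose $c$ with $\norm{G(z_c)}=\norm{G(x)}/\Lambda$. Monotonicity gives $\ip{G(x)}{G(z_c)}\ge\norm{G(z_c)}^2$, so $z_c$ is a $K$-trial point, and $x^+=z_c$. The residual can thus be divided by $\Lambda$ at every step. Theorem~\ref{thm:floor}(c) shows that such steps cannot be found with a bounded number of evaluations.
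\end{remark}

\begin{remark}\label{rem:compare}
On a bounded feasible set, restarted mirror prox reaches distance $\eps$ in $O(\eps^{-2(1-\nu)/(1+\nu)}\ln(1/\eps))$ iterations~\cite[Corollary~3]{Stonyakin}. For $0<\nu<1$, this exponent is strictly smaller than $(1-\nu)/\nu$. By Theorem~\ref{thm:holder}, a hyperplane projection method can match that bound only if its condition numbers grow at least like $\eps^{-2(1-\nu)^2/(1+\nu)}$, up to logarithmic factors.
\end{remark}

\section{Application to spectral conjugate gradient methods}\label{sec:cg}

We now consider the two methods of~\cite{HAS}. Write $G_k=G(x^k)$. Both start with $p^0=-G_0$, and both backtrack along $p^k$ until a test holds that implies $\ip{G(z^k)}{x^k-z^k}>0$. They then update as in Definition~\ref{def:step}. Let $p=p^{k-1}$, $s=z^{k-1}-x^{k-1}$ and $y=G_k-G_{k-1}$. With $v=y+\tau s$, \texttt{GMOPCGM} uses
\[
 p^k=-\lambda_kG_k+\vartheta_k\Bigl(p-\frac{\ip{G_k}p}{\norm{G_k}^2}G_k\Bigr),\qquad
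 \vartheta_k=\frac{\ip{v}{G_k}-\lambda_k\ip sv\ip s{G_k}/\norm s^2}{\ip pv}.
\]
With $w=y+(1+\max\{0,-\ip{G_k}p/\ip yp\})p$, \texttt{GCGPM} uses
\[
 p^k=-\lambda_kG_k+\Bigl(\frac{\ip{G_k}w}{\ip pw}-\lambda_k\frac{\norm w^2\ip{G_k}p}{\ip pw^2}\Bigr)p+\tau\frac{\ip{G_k}p}{\ip pw}\,w .
\]
In each method, $\lambda_k$ is a spectral quotient of $(s,v)$ or $(p,w)$, clamped to $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$.

We do not use the convergence theorems or the trust region estimate in~\cite{HAS}. That estimate relies on $\ip sy\ge0$, which monotonicity does not give for this pair of vectors. We check the cone condition directly on the hard problems.

\begin{corollary}\label{cor:cg}
Run either method with any admissible parameters, where $\alpha_{\min}>(1+\tau)/2$ for \texttt{GCGPM}. Under Assumptions~\ref{A1}--\ref{A3}, its worst-case number of iterations to come within distance $\eps$ of $x^*$ is
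\begin{enumerate}[label=(\alph*),nosep]
\item at least $200^{-1/\nu}(H/\mu)^{1/\nu}\eps^{-(1-\nu)/\nu}$, if $0<\nu<1$ and $D\ge2\eps$;
\item at least $(1-o(1))\frac{2H}{\gamma\mu}\ln\frac D\eps$ as $H/\mu\to\infty$, if $\nu=1$ and $D\ge2\eps$;
\item unbounded, if $\nu=0$ and $\eps<\min\{H/(2\mu),D\}$.
\end{enumerate}
Under Assumptions~\ref{A1} and~\ref{A2} alone, the conclusion of Theorem~\ref{thm:slow} holds for both methods.
\end{corollary}
\begin{proof}
Take $K=1$. For (a), (b) and the last claim, use~\eqref{eq:vortex} and~\eqref{eq:slow} as in the proofs above. For (c), use~\eqref{eq:segment} with $\eps<t_0<\min\{H/(2\mu),D\}$ and $h\to0$. There each step has length at most $4\sqrt2\,(h/t_0)\norm{x^k}$.

In each problem, a $1$-step moves the iterate strictly towards $0$ along a fixed segment, without reaching $0$. On that segment $G(x)=\norm x\,g$ for a fixed vector $g\ne0$. Suppose the first $k$ steps are $1$-steps. Then $p$, $s$, $y$, $v$ and $w$ are negative multiples of $g$, so no denominator vanishes. The formulas reduce to
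\[
 p^k=-\lambda_kG_k\qquad\text{and}\qquad p^k=-(2\lambda_k-1-\tau)G_k ,
\]
respectively. The line search terminates by continuity, and the next step is again a $1$-step. Its trial point is infeasible, so the early exit at $z^k$ in~\cite{HAS} is never taken. The lower bounds for $K=1$ therefore apply.
\end{proof}

The proof uses only that $\lambda_k\in[\alpha_{\min},\alpha_{\max}]$. No adaptive or learned rule for this parameter can improve these bounds.

\section{Application to regularized logistic regression}\label{sec:logreg}

The obstruction occurs in the regression model of~\cite{HAS}, if the box constraint is replaced by a segment. Take two samples with the same feature vector $(0,u)$, where $u>0$, and opposite labels. The gradient of the regularized loss is
\[
 G(x)=\mu x+\tfrac u2\tanh(ux_2/2)\,e_2 ,
\]
so Assumption~\ref{A3} holds with $\nu=1$ and $H=u^2/4$. Suppose $H>12K\mu$, and let
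\[
 \Gamma=\{x: Hx_2=2\mu\sqrt Kx_1,\ 0\le x_2\le2/u\}.
\]
Since $\tanh t\ge t/2$ on $[0,1]$, Lemma~\ref{lem:planar} applies on $\Gamma\setminus\{0\}$ with $y=-x_2$. Each step has length at most $4\sqrt{2K}\,x_2\le12K\mu\norm x/H$. Every sequence of $K$-steps therefore satisfies
\[
 \norm{x^k-x^*}\ge(1-12K\mu/H)^k\norm{x^0-x^*} .
\]
For bounded $K$, the dependence on $H/\mu$ is thus linear, even with two features and two samples.

\section{Conclusion}\label{sec:conclusion}

On constrained strongly monotone equations, a bound $K$ on the condition number of the scaling matrices limits what any choice of directions and step sizes can gain. In the worst case, the best choice acts like multiplying $\mu$ by a factor of order $\sqrt K$, and gradients gain one more factor of order $\sqrt K$ in the iteration count when $\nu>0$. Without a modulus of continuity, the same bound fixes the accuracy that can be guaranteed at $H/(2\mu\sqrt K)$. Keeping the scaling matrices well conditioned therefore rules out a guarantee of high accuracy in that setting.

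Three questions remain open. We have not found the exact constants for $0<\nu<1$. We do not know how few evaluations suffice for steps as good as those of Lemma~\ref{lem:path} when $K$ is large. Finally, our lower bounds for gradients with $\nu>0$ use one-dimensional feasible sets, and we do not know whether they hold on a fixed set with interior.

\end{document}
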